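# One Bit per Symbol: A Limit on Simple Laws of Succession

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that you must predict a string of unknown length over an unbounded alphabet. To assign a probability to a symbol, you may use only its own frequency, the number $n$ of observations, and the number $q$ of distinct symbols among them. How much must you lose to the best exchangeable assignment chosen in hindsight? We prove that the least asymptotic worst-case loss is exactly one bit per symbol, and that Ristad's natural law attains it. Every law that attains it must share the natural law's limiting escape probability $(q/n)^2$ for $q>n/2$, outside a set of logarithmic density zero. For laws that also know how many symbols occurred $1,\dots,d-1$ times, we determine the least loss exactly for all sufficiently large $d$, and the least loss against memoryless sources to within $o(1/d)$.

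# 1 Introduction

Suppose that you have observed $n$ symbols from an unbounded alphabet, that $q$ of them are distinct, and that symbol $i$ has occurred $n_i$ times. You must predict the next symbol from these three numbers. Ristad's natural law of succession [1] gives one answer:

$$p_C(i)=\frac{(n_i+1)(n+1-q)}{n^2+n+2q},\qquad p_C(\text{novel})=\frac{q(q+1)}{n^2+n+2q}. \tag{1}$$

Ristad obtained (1) from a sequence of uniform priors and compared it with its rivals one at a time. Can any other formula in $n_i$, $n$ and $q$ do better?

Many estimates used in data compression and Bayesian statistics are formulas of this kind. Others, used in language modeling, add a few frequencies of frequencies. A lower bound for all such formulas shows how much can be gained without keeping more statistics.

We measure the worst-case loss per symbol against the best exchangeable assignment, as a limit superior over string lengths. By this measure the natural law cannot be improved. It loses one bit per symbol, and so must every formula in $n_i$, $n$ and $q$, exchangeable or not. When $q>n/2$, optimality also forces its quadratic escape probability, in the sense of logarithmic density.

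We then let a law know how many symbols occurred $j$ times, for each $j<d$. For all sufficiently large $d$, the least loss is exactly $\log_2\beta_d$ bits per symbol, where $\beta_d>1$ solves $\beta^d=\beta^{d-1}+1$. Against memoryless sources, the least loss as $d\to\infty$ is

$$\frac{\frac12\ln d-\ln\ln d+\frac12\ln(2/\pi)+o(1)}{d}\quad\text{nats per symbol.}$$

Section 2 defines the classes of laws and reviews earlier work. Section 3 gives the upper bounds and Section 4 the matching lower bounds. Section 5 applies them to standard estimates and to memoryless sources. An appendix shows that two of our restrictions are necessary: the value $\beta_d$ is wrong at $d=2$, and the natural law is not optimal against memoryless sources alone.

# 2 Laws of Succession

We identify strings that differ only in the names of their symbols. Thus a string is a *pattern* in the sense of [2, 3]. Its first symbol has probability one, and all novel symbols form a single outcome, the *escape*. Let $f_j$ be the number of symbols that occur exactly $j\ge1$ times. The sequence $(f_j)$ is the *profile* of the string.

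## 2.1 Depth

The *summary* of a string at depth $d\ge1$ is $\sigma=(n,q,f_1,\dots,f_{d-1})$. A law has *depth $d$* if

- the probability of an attested symbol $i$ is a function of $n_i$ and $\sigma$,
- the escape probability is a function of $\sigma$, and
- these probabilities sum to one after every string.

The functions are otherwise arbitrary. We write $p(x)$ for the product of the law's predictions along the string $x$.

Depth one contains the natural law, the compression methods A, C and D tabulated in [1], Hutter's adaptive estimate [6], and all Gibbs-type rules [7], including the Pitman–Yor rules. Gnedin's exchangeable rule [8] has the same limiting form as (1). Katz's Good–Turing estimate with cutoff $K$ [10] has depth $K+2$, and the three-discount rule of Chen and Goodman [11], applied to a single context, has depth five. Here we assume that their degenerate cases are resolved from the same statistics.

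A rule that normalizes nonlinear weights over all attested symbols need not have finite depth, because its normalizer may reveal more than $\sigma$. Our bounds do not cover such rules.

## 2.2 Attenuation

There are $n!/(\prod_i n_i!\prod_j f_j!)$ strings with a given profile, and an exchangeable assignment makes them equally likely. The largest probability that an exchangeable assignment on strings of length $n$ can give to $x$ is therefore

$$u(x)=\frac{\prod_i n_i!\,\prod_j f_j!}{n!}. \tag{2}$$

It is attained by drawing the symbols of $x$ from an urn without replacement. Let $\hat p(x)\le u(x)$ be the corresponding supremum over memoryless sources on countable alphabets. Define

$$U(p)=\limsup_{n\to\infty}\max_{|x|=n}\Big(\frac{u(x)}{p(x)}\Big)^{1/n},\qquad V(p)=\limsup_{n\to\infty}\max_{|x|=n}\Big(\frac{\hat p(x)}{p(x)}\Big)^{1/n}.$$

Their logarithms are the losses per symbol. Let $U_d$ and $V_d$ be their infima over laws of depth $d$. A law that gives some string probability zero has $U=V=\infty$, so we consider only positive laws.

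Orlitsky, Santhanam and Zhang [2, 3] introduced $V$ under the name *attenuation* and used (2) to bound it. They showed that add-constant rules have infinite attenuation, and that a Good–Turing rule has finite attenuation greater than one. They also constructed rules of unbounded depth with attenuation one. Without a restriction on depth, the least total loss against memoryless sources is of order $n^{1/3}$, up to logarithmic factors [4].

The closest lower bound to ours is that of Santhanam, Sarwate and Woo [5]. By comparing two extreme strings, they showed that each fixed Pitman–Yor rule with positive discount has total loss $\Theta(n)$. The recent lower bound of Feder et al. [12] concerns the cost of naming the symbols, which we have removed. We know of no earlier determination of the least loss over all laws of a given depth.

# 3 Natural Laws

Fix a depth $d$. Call a symbol *frequent* if $n_i\ge d$, and call $n_i-d$ its *excess*. The summary determines the number $Q$ of frequent symbols and their total excess $m$. Let

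$$D(x)=\frac{Q!}{\prod_{j\ge d}f_j!}$$

be the number of distinct rearrangements of their frequencies. For $Q\ge1$, each rearrangement divides $m$ into $Q$ ordered parts, so $1\le D(x)\le\binom{m+Q-1}{Q-1}$.

First take $d=1$, so that $Q=q$ and $m=n-q$. Let $q_t$ be the number of distinct symbols among the first $t$. Multiplying the predictions (1) gives

$$\frac{u(x)}{p_C(x)}=\frac1{D(x)}\binom{n-1}{q-1}\prod_{t=1}^{n-1}\Big(1+\frac{2q_t}{t(t+1)}\Big). \tag{3}$$

Since $q_t\le t$, the product lies between $1$ and $(n+1)(n+2)/6$. Hence $u/p_C\le n^22^{n-1}$, and $U(p_C)\le2$.

For general $d$ we combine Ristad's uniform priors with the product form of Gibbs partitions [7]. We include a flattening parameter $\lambda>0$, which equals one except in the appendix. Put

$$w_d=1,\qquad w_{j+1}=\frac{j+\lambda}{j+1}\,w_j,\qquad A(z)=\sum_{j\ge d}w_jz^j,\qquad W(x)=\prod_{n_i\ge d}n_i!\,w_{n_i}.$$

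Let $P_N$ choose a summary of length $N$ uniformly, and then a string with that summary in proportion to $W$. Counting strings by profile gives, for $x$ of length $n$,

$$\frac{u(x)}{P_n(x\mid\sigma)}=\frac{Z}{D(x)\prod_{n_i\ge d}w_{n_i}},\qquad Z=[z^{dQ+m}]A(z)^Q. \tag{4}$$

To remove the dependence on the final length, define

$$G(x)=\sum_{N\ge|x|}\frac{P_N(\text{the string begins with }x)}{N(N+1)},\qquad p_d(i\mid x)=\frac{G(xi)}{\sum_jG(xj)}.$$

Let us check that $p_d$ has depth $d$. Appending symbol $i$ produces a summary determined by $\sigma$ and $\min(n_i,d)$. It multiplies $W$ by $1$, $d!$ or $n_i+\lambda$, according as $n_i<d-1$, $n_i=d-1$ or $n_i\ge d$. The factors of the last kind sum to $(d+\lambda)Q+m$, which is a function of $\sigma$. Backward induction on length now shows that each term of $G(x)/W(x)$ is a function of $\sigma$. So $p_d(i\mid x)$ depends only on $n_i$ and $\sigma$.

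The string of length one has $G=1$, and $\sum_jG(xj)\le G(x)$. Therefore $p_d(x)\ge G(x)\ge P_n(x)/(n(n+1))$. There are at most $(n+1)^d$ summaries of length $n$, so for $0<z<1$,

$$\frac{u(x)}{p_d(x)}\le\frac{(n+1)^{d+2}\,Z}{D(x)\prod_{n_i\ge d}w_{n_i}},\qquad Z\le z^{-(dQ+m)}A(z)^Q. \tag{5}$$

When $\lambda=1$, every $w_j$ is one and $A(z)=z^d/(1-z)$. Since $A(1/\beta_d)=1$, we conclude that

$$U_d\le U(p_d)\le\beta_d\quad\text{for every }d\ge1. \tag{6}$$

# 4 Analysis

We show that (6) is exact at depth one and at all large depths. In both cases we mix strings on which our upper bound is tight. The mixture is arranged so that, given only the summary, our own prediction is nearly the best response.

**Theorem 1.** *Every law of depth one has $U(p)\ge2$. Hence $U_1=U(p_C)=2$. Moreover, suppose that $p$ has depth one and $U(p)=2$, and fix $\epsilon>0$. Consider the pairs $(n,q)$ with $n/2<q\le\min(n,L)$ at which the escape probability differs from $(q/n)^2$ by more than $\epsilon$. The sum of $q^{-2}$ over these pairs is $o(\ln L)$.*

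The same sum over all pairs in this range is asymptotic to $\ln L$. This is the sense in which the exceptions have logarithmic density zero.

**Theorem 2.** *For all sufficiently large $d$, we have $U_d=U(p_d)=\beta_d$.*

## 4.1 Depth One

Two kinds of string suffice. In a *paired* string, no symbol occurs more than twice. In a *dominated* string, only the first symbol is ever repeated.

Locate a string at the point $(q,M)$, where $M=n-q+1$. A novel symbol moves it right and a repetition moves it up. A paired string has $q-M+1$ singletons, so it can move up whenever $M\le q$.

At such a point, let $\pi_0$ be the law's escape probability, let $\pi_1$ be $q$ times its probability for a singleton, and let $\pi_2$ be its probability for a symbol of frequency $M$. Normalization after a dominated string says that $\pi_0+(1-1/q)\pi_1+\pi_2=1$. It follows that $\pi_1\le2$ and

$$\pi_0+\pi_1+\pi_2\le1+2/q. \tag{7}$$

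We compare these numbers with the probability vector

$$(\pi_0^*,\pi_1^*,\pi_2^*)=\frac{\big(q(q+1),\ 2qM,\ M(M+1)\big)}{(q+M)(q+M+1)}.$$

**Two flows.** Fix $L\ge1$. Call $(q,M)$ *interior* if $1\le M\le q\le L$, and a *border* point if $M=q+1$ and $1\le q\le L$. Draw an upward edge from each interior point, and a rightward edge from each interior or border point.

Flow $1$ will carry paired strings and flow $2$ dominated strings. For $a=1,2$, the upward and rightward edges from $(q,M)$ carry, respectively,

$$\alpha_a(q,M)=\frac{\pi_a^*(q,M)}{q(q+1)},\qquad \eta_a(q,M)=\sum_{y>q}\big(\alpha_a(y,M)-\alpha_a(y,M-1)\big).$$

Here the formula for $\alpha_a$ is used for all $q\ge1$ and $M\ge0$. It vanishes at $M=0$.

The rightward flows are nonnegative. Indeed, for $2\le M\le y$,

$$\frac{\alpha_2(y,M)}{\alpha_2(y,M-1)}\ge\frac{\alpha_1(y,M)}{\alpha_1(y,M-1)}=\frac{M(y+M-1)}{(M-1)(y+M+1)}\ge1.$$

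Since $\alpha_1+\alpha_2=\frac1{q(q+1)}-\frac1{(q+M)(q+M+1)}$, their total telescopes:

$$\eta_1(q,M)+\eta_2(q,M)=\frac1{(q+M)(q+M+1)}=\frac{\pi_0^*}{q(q+1)}. \tag{8}$$

By definition, $\eta_a(q-1,M)+\alpha_a(q,M-1)=\eta_a(q,M)+\alpha_a(q,M)$. So each flow is conserved at every interior point except $(1,1)$, where the two flows together emit mass $1/2$.

The border point $(q,q+1)$ receives

$$\alpha_1(q,q)=\frac1{(q+1)(2q+1)},\qquad \alpha_2(q,q)=\frac1{2q(2q+1)}.$$

Each of these exceeds the combined outflow $1/((2q+1)(2q+2))$. The point is therefore a sink for both flows, and it absorbs total mass $1/(2q(q+1))$. The remaining mass $1/(2L+2)$ reaches column $L+1$.

Decompose each flow into weighted paths from $(1,1)$. Realize the paths of flow $1$ as paired strings and those of flow $2$ as dominated strings, and write $\omega(x)$ for the weights. Call a string *complete* if it ends at a border point, so that $n=2q$. Every string has length at most $2L+1$. With $H=\sum_{j=1}^{L+1}1/j$, we have

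$$\sum\omega(x)=\tfrac12,\qquad \sum_{\text{complete}}\omega(x)|x|=H-1,\qquad \sum\omega(x)|x|\le H. \tag{9}$$

**The loss of the comparison vector.** For each of these strings, $p(x)$ is a product of factors $\pi_0$, $\pi_1/q$ and $\pi_2$. Let $p^*(x)$ be the same product with $\pi^*$ in place of $\pi$. For both kinds of string,

$$p^*(x)=\frac{2(q-1)!\,q!\,(n-q)!\prod_in_i!}{n!\,(n+1)!},\qquad \frac{u(x)}{p^*(x)}=\frac{n(n+1)}{2D(x)}\binom{n-1}{q-1}\ge1.$$

A complete string has $D\le q$, so its ratio is at least $(2q+1)\binom{2q}q/2\ge2^{n-1}$. By (9),

$$\sum\omega(x)\ln\frac{u(x)}{p^*(x)}\ge(H-\tfrac32)\ln2. \tag{10}$$

**The loss of an arbitrary law.** Collecting terms edge by edge and using (8),

$$\sum\omega(x)\ln\frac{p^*(x)}{p(x)}=\sum_{\text{interior}}\frac1{q(q+1)}\sum_{a=0}^2\pi_a^*\ln\frac{\pi_a^*}{\pi_a}+\sum_{\text{border}}\frac{\ln(\pi_0^*/\pi_0)}{(2q+1)(2q+2)}.$$

Put $\Delta=\sum_a(\sqrt{\pi_a^*}-\sqrt{\pi_a})^2$. By (7) and the inequality $s\ln(s/t)\ge s-t+(\sqrt s-\sqrt t)^2$, the inner sum is at least $\Delta-2/q$. The terms $2/q$ cost less than $2$ in total. On the border $\pi_0^*\ge1/6$, so the last sum is at least $-\frac14\ln6$.

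Suppose now that $\ln(u(x)/p(x))\le\gamma|x|+c$ for all strings of length at most $2L+1$, where $\gamma\ge0$. Adding (10) and using (9) gives

$$(\gamma-\ln2)H+\frac c2+4\ \ge\ \sum_{\text{interior}}\frac{\Delta(q,M)}{q(q+1)}\ \ge\ 0. \tag{11}$$

For any positive $\gamma>\ln U(p)$, one constant $c$ works for every $L$. Letting $L\to\infty$ gives $\gamma\ge\ln2$, so $U(p)\ge2$.

If $U(p)=2$, then $\gamma$ may be arbitrarily close to $\ln2$, and the sum in (11) is $o(\ln L)$. The interior points are exactly the pairs with $n/2<q\le\min(n,L)$, and there $\pi_0^*=(q/n)^2+O(1/q)$. This proves Theorem 1. ∎

The same argument forces $\pi_1$ toward $2(q/n)(1-q/n)$, which is also its limiting value under (1).

Inequality (11) is a finite statement. It applies on any alphabet of size $k>2L+1$, even to laws that depend on $k$, such as Laplace's and Lidstone's. Its error term decreases slowly, at the rate $1/\ln L$.

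## 4.2 Large Depth

We prove a more flexible statement, which we need again in Section 5. Write $\mu(y)=y/(1-y)$.

**Proposition.** *For all sufficiently large $d$, the following holds. Fix $\xi\in(0,1)$ such that $\mu=\mu(\xi)$ lies between $d/(2\ln d)$ and $3d/\ln d$, and let $p$ have depth $d$. As $Q\to\infty$, there are strings of length $n=dQ+\lfloor\mu Q\rfloor$ with exactly $Q$ distinct symbols, all frequent, such that*

$$\frac{u(x)}{p(x)}\ge\xi^{-n}\Big(\frac{\xi^d}{1-\xi}\Big)^Qe^{-o(Q)}. \tag{12}$$

The equation for $\beta_d$ gives $d\ln\beta_d=\ln d-\ln\ln d+o(1)$. So $\xi=1/\beta_d$ has $\mu\sim d/\ln d$, and Theorem 2 follows from (12) and (6).

To prove the proposition, put $m=\lfloor\mu Q\rfloor$. Let $P$ be the conditional distribution in (4), with $\lambda=1$ and summary $(n,Q,0,\dots,0)$. By Stirling's formula,

$$\frac{u(x)}{P(x)}=\frac{1}{D(x)}\binom{m+Q-1}{Q-1}=\frac{\xi^{-m}(1-\xi)^{-Q}e^{-o(Q)}}{D(x)}.$$

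It therefore suffices to construct a random string $X$ with this summary such that

$$\mathbb E\ln D(X)=o(Q),\qquad \mathbb E\ln\frac{p(X)}{P(X)}\le o(Q). \tag{13}$$

**Schedules.** The *schedule* $S$ of a string records at each step the value $\min(n_i,d)$ for the symbol about to occur. It determines the summary of every prefix. In particular, it determines the number $Q_t$ of frequent symbols and their total excess $m_t$ after $t$ steps. A step is *frequent* if the recorded value is $d$.

We draw the schedule of $X$ from $P$. Put $\tau=t/n$ and $y=\xi\tau/(1-\xi+\xi\tau)$. We claim that, in probability and uniformly in $t$,

$$Q_t/Q=(y/\xi)^d+o(1),\qquad m_t/Q=(y/\xi)^d\mu(y)+o(1). \tag{14}$$

To sample from $P$, take $Q$ independent excesses, each equal to $j$ with probability $(1-\xi)\xi^j$, and condition their sum to be $m$. Then order all occurrences by independent uniform times in $[0,1]$. Before conditioning, a symbol's frequency at time $\tau$ has generating function

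$$\frac{(1-\xi)(1-\tau+\tau z)^d}{1-\xi(1-\tau+\tau z)}=\frac{\xi^{-d}(1-y)}{1-yz}+(\text{a polynomial of degree less than }d).$$

So the frequency equals $j\ge d$ with probability $\xi^{-d}(1-y)y^j$. This gives the means in (14).

For both sums, and for the number of occurrences by time $\tau$, deviations of order $Q$ have exponentially small probability. They remain negligible after conditioning on an event of probability $e^{-o(Q)}$. Monotonicity in $\tau$ gives uniformity, and (14) follows.

**What the law can exploit.** Given that a step is frequent, let $c_t(j)$ be the probability that $p$ gives to a particular symbol of frequency $j$. The function $c_t$ is determined by the schedule. Under $P$, given the schedule, the corresponding probability is

$$c_t^*(j)=\frac{j+1}{(d+1)Q_t+m_t},$$

because $P(x)$ is proportional to $\prod n_i!$. At all other steps, both distributions choose uniformly among the eligible symbols. Hence $p(X)/P(X)$ is $p(S)/P(S)$ times the product of the ratios $c_t/c_t^*$. Since $\mathbb E\ln(p(S)/P(S))\le0$,

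$$\mathbb E\ln\frac{p(X)}{P(X)}\le\mathbb E\sum_{t\text{ frequent}}\Big(\frac{c_t(J_t)}{c_t^*(J_t)}-1\Big), \tag{15}$$

where $J_t$ is the current frequency of the chosen symbol.

When $Q_t\ge3$, the function $c_t$ is affine, by Johnson's classical argument [9]. For $0\le j<m_t$, the excesses $(j,1,m_t-j-1,0,\dots)$ and $(j+1,0,m_t-j-1,0,\dots)$ have the same summary. Comparing their normalizations gives $c_t(d+j+1)-c_t(d+j)=c_t(d+1)-c_t(d)$.

It follows that $c_t/c_t^*$ is affine in $1/(j+1)$. Its mean under $c_t^*$ is one, so

$$\frac{c_t(j)}{c_t^*(j)}-1=B_t\Big(\frac1{j+1}-v_t\Big),\qquad v_t=\frac1{d+1+m_t/Q_t}, \tag{16}$$

where $B_t$ is determined by the schedule.

If also $1\le m_t/Q_t\le2\mu$, then $|B_t|$ is bounded by a constant depending only on $d$. To see this, put $j=d$ in (16), and use $0\le c_t(d)\le1/(Q_t-1)$ and $\frac1{d+1}-v_t\ge\frac1{(d+1)(d+2)}$.

Thus the law gains nothing if $1/(J_t+1)$ has mean $v_t$ given the schedule. We must meet this one constraint while making nearly all final frequencies equal.

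**Two targets.** Define

$$h(j)=\sum_{l=1}^j\frac1{d+l},\qquad \varphi(y)=y^{-d}\int_0^y\frac{z^d\,dz}{1-z}=\sum_{l\ge1}\frac{y^l}{d+l}.$$

The constraint will make the final average of $h(n_i-d)$ equal to $\varphi(\xi)$. This need not be a value of $h$, so we aim at the two neighboring values at random. In this part only, asymptotic notation refers to $d\to\infty$, uniformly over the permitted $\xi$.

Put $g=\mu^2/d$, so that $g\ge d/(4\ln^2d)$ and $g=o(\mu)$. The inequalities $1-l/d\le d/(d+l)\le1-l/d+l^2/d^2$ give

$$d\,\varphi(\xi)=\mu-(1+o(1))g,\qquad d\,h(\lfloor\mu-g/3\rfloor)\ge\mu-(\tfrac56+o(1))g.$$

Let $r_+$ be the least integer with $h(r_+)>\varphi(\xi)$, and let $r_-=r_+-1$. For large $d$, we have $1\le r_-<r_+\le\mu-g/3$.

Define $y_1$ by $\mu(y_1)=\mu-g/6$. Then $\xi-y_1\sim1/(6d)$, and so

$$I=\xi^{-d}\int_{y_1}^\xi\frac{z^d\,dz}{1-z}=\Omega(\mu/d).$$

Put $\delta_\pm=(h(r_\pm)-\varphi(\xi))/I$. Then $\delta_-\le0<\delta_+$ and $|\delta_\pm|\le1/(dI)=O(1/\mu)$.

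Let $(r,\delta)$ be either pair. On $[y_1,\xi]$ we have $\mu(y)\ge r+g/6$, whereas $|\delta|(d+\mu)=O(\ln d)=o(g)$. For large $d$, therefore,

$$0<(1+\delta)(d+r)<d+1+\mu(y),\qquad (1+\delta)\mu(y)>r\qquad(y_1\le y\le\xi). \tag{17}$$

Now set

$$F(y)=\xi^{-d}\int_0^y\big(1+\delta\,\mathbf 1\{z\ge y_1\}\big)\frac{z^d\,dz}{1-z}.$$

We claim that

$$F(\xi)=h(r),\qquad F(y)<h(r)(y/\xi)^d\quad(0<y<\xi). \tag{18}$$

The equality is the definition of $\delta$. On $(y_1,\xi)$, the difference $h(r)(y/\xi)^d-F(y)$ has derivative $\xi^{-d}y^{d-1}\big(d\,h(r)-(1+\delta)\mu(y)\big)$. This is negative by (17), since $d\,h(r)\le r$. So the difference is positive on $[y_1,\xi)$. On $(0,y_1]$ it equals $(y/\xi)^d(h(r)-\varphi(y))$, which is then positive because $\varphi$ increases.

**The string.** From now on $d$ and $\xi$ are fixed and $Q\to\infty$. Choose one of the pairs $(r_\pm,\delta_\pm)$ at random, independently of the schedule, so that $\mathbb E\delta=0$. Call a frequent step *late* if $y\ge y_1$, $Q_t\ge3$ and $1\le m_t/Q_t\le2\mu$. Fill in the schedule as follows.

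- At a step that is not frequent, choose any eligible symbol.
- At a frequent step with $Q_t\le2$, choose according to $c_t^*$.
- At any other frequent step that is not late, randomize between a frequent symbol of least excess and one of greatest excess, so that $1/(J_t+1)$ has conditional mean $v_t$. This is possible because $1/v_t$ is the average of $n_i+1$ over the frequent symbols.
- At a late step, do the same with target $(1+\delta)v_t$. If that target is unattainable, say that the step *fails*, and use $v_t$.

Only late steps that do not fail contribute to (15), and each has conditional mean $B_tv_t\delta$. Summed over all late steps, these quantities have expectation zero, because $\delta$ is independent of the schedule. Hence the right side of (15) is at most a constant times the expected number of failures.

**The final frequencies.** Let $\Phi_t$ be the sum of $h(n_i-d)$ over the frequent symbols after $t$ steps. A frequent step adds $1/(J_t+1)$ to $\Phi_t$ and one to $m_t$. Other steps change neither.

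Let $T$ be the first $t$ whose next step fails, or $n$ if there is none. The martingale part of $\Phi_t$ has bounded increments, so it is uniformly $o(Q)$ in probability. The conditional means form a Riemann–Stieltjes sum against $m_t$. By (14) and the identity

$$\big(y^d\mu(y)\big)'=\big(d+1+\mu(y)\big)\frac{y^d}{1-y},$$

we obtain, in probability,

$$\Phi_t=QF(y)+o(Q)\quad\text{uniformly for }t\le T. \tag{19}$$

Fix a small $\epsilon>0$, so that every late step has $t>\epsilon n$. The following statements hold with probability tending to one.

For $\epsilon n\le t\le\min(T,(1-\epsilon)n)$, equations (14), (18) and (19) give $\Phi_t<h(r)Q_t$. So the least excess is below $r$. During this period, choosing a symbol of least excess never creates an excess above $r$. Choosing one of greatest excess creates a new excess above $r$ only when none exists. At most $\epsilon n+1$ symbols therefore have excess above $r$.

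Suppose that $T\le(1-\epsilon)n$. The step at $T$ is late, so by (14), $m_T-rQ_T$ is at least $n$ times a positive constant independent of $\epsilon$. The greatest excess is then at least a constant times $1/\epsilon$. For small $\epsilon$, its value of $1/(n_i+1)$ is below $(1+\delta)v_T$. The least excess gives a value of at least $1/(d+r)$, which is above $(1+\delta)v_T$ by (14) and (17). So the target is attainable, a contradiction.

Since $\epsilon$ was arbitrary, $n-T=o(Q)$ in probability. The expected number of failures is thus $o(Q)$, which proves the second half of (13).

It also follows that $\Phi_n=Qh(r)+o(Q)$, and that only $o(Q)$ symbols finish with excess above $r$. These symbols contribute $o(Q)$ to $\Phi_n$, by concavity and the bound $h(j)\le\ln(1+j)$. Every symbol with excess below $r$ contributes at most $h(r)-1/(d+r)$. Hence all but $K=o(Q)$ symbols finish with excess exactly $r$.

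Choosing the positions and the frequencies of the exceptions gives $D(X)\le\binom QK\binom nK=e^{o(Q)}$, in probability. Since $D(X)\le2^n$ always, the first half of (13) follows. This proves the proposition and Theorem 2. ∎

# 5 Application

Theorem 1 gives a simple test for laws of depth one. As $n\to\infty$ with $q/n\to\rho$, the escape probabilities of methods A, C and D tend to $0$, $\rho/(1+\rho)$ and $\rho/2$. That of a fixed Pitman–Yor rule tends to a constant multiple of $\rho$. None of these limits agrees with $\rho^2$ at more than one point of $(1/2,1)$. Each of these laws therefore has $U(p)>2$.

Our second application is to memoryless sources. What attenuation is possible for an estimate that stops counting frequencies of frequencies at a cutoff, as Katz's does?

**Theorem 3.** *As $d\to\infty$,*

$$(V_d)^d\sim V(p_d)^d\sim\frac{\sqrt{2d/\pi}}{\ln d}.$$

For fixed real $\epsilon$, define $z_\epsilon>0$ by $z_\epsilon^{-d}=e^\epsilon\sqrt{2d/\pi}/\ln d$. Then

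$$1-z_\epsilon\sim\frac{\ln d}{2d},\qquad \frac{z_\epsilon^d}{1-z_\epsilon}\sim e^{-\epsilon}\sqrt{2\pi d}. \tag{20}$$

We show that $1/z_{-\epsilon}\le V_d\le V(p_d)\le1/z_\epsilon$ for each $\epsilon>0$ and all large $d$. Both directions use the fact that $\hat p(x)/u(x)$ is the supremum, over memoryless sources, of the probability of the profile of $x$.

**Lower bound.** The source with probabilities $n_i/n$ gives

$$\frac{\hat p(x)}{u(x)}\ge n!\prod_i\frac{(n_i/n)^{n_i}}{n_i!}\ge\prod_i\frac{n_i^{n_i}e^{-n_i}}{n_i!}\ge\prod_i\frac{e^{-1/(12n_i)}}{\sqrt{2\pi n_i}}. \tag{21}$$

Apply the proposition with $\xi=z_{-\epsilon}$, for which $\mu\sim2d/\ln d$. On its strings, the inequality of arithmetic and geometric means shows that (21) is at least $\big(e^{1/(12d)}\sqrt{2\pi(d+\mu)}\big)^{-Q}$. By (20), the quantity in parentheses is below $\xi^d/(1-\xi)$ for large $d$. Multiplying by (12) gives $V(p)\ge1/\xi$ for every law of depth $d$.

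**Upper bound.** Put $z=z_\epsilon$ and $\kappa=(1-e^{-d(1-z)/2})\sqrt{2\pi d}$. Given $x$, define

$$\psi(j)=z^j\quad(0\le j<d),\qquad \psi(j)=\kappa f_j/Q\quad(j\ge d),$$

where the second expression is zero if $Q=0$.

Let $N$ be Poisson with mean $\theta$. For $j\ge d\ge2$,

$$\Pr(N=j)\le\frac{\min(1,2\theta/d)}{\sqrt{2\pi d}},$$

because $\Pr(N=j)\le1/\sqrt{2\pi j}$ for every $\theta$, and $\Pr(N=j)/\theta$ increases on $0<\theta\le d/2$. Therefore

$$\mathbb E\psi(N)\le e^{-\theta(1-z)}+\min(1,2\theta/d)\big(1-e^{-d(1-z)/2}\big)\le1.$$

The last step holds because $1-e^{-\theta(1-z)}$ is concave and increasing in $\theta$.

We now use the standard device of drawing a Poisson number of symbols, with mean $n$, from an arbitrary source. The frequencies $N_i$ are independent, so $\mathbb E\prod_i\psi(N_i)\le1$ by Fatou's lemma. The product depends only on the profile, and the sample has size $n$ with probability at least $1/(e\sqrt n)$. Markov's inequality gives

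$$\frac{\hat p(x)}{u(x)}\le e\sqrt n\;z^{-(n-dQ-m)}\kappa^{-Q}\prod_{j\ge d}(f_j/Q)^{-f_j}. \tag{22}$$

At most $\sqrt{2n}$ of the $f_j$ are nonzero. The multinomial estimate in (21), applied to these $f_j$, thus gives $D(x)\prod_{j\ge d}(f_j/Q)^{f_j}\ge e^{-o(n)}$ uniformly in $x$. Multiplying (22) by (5),

$$\frac{\hat p(x)}{p_d(x)}\le e^{o(n)}z^{-n}\Big(\frac{z^d}{\kappa(1-z)}\Big)^Q.$$

Since $\kappa\sim\sqrt{2\pi d}$, equation (20) shows that the last factor is at most one for large $d$. This proves Theorem 3. ∎

Because $V_d$ is nonincreasing in $d$, every law of finite depth has attenuation greater than one. For large cutoffs, the unavoidable loss against memoryless sources is asymptotically half the loss against all exchangeable assignments.

# 6 Conclusion

On an unbounded alphabet, a law that knows only $n_i$, $n$ and $q$ must lose one bit per symbol to the best exchangeable assignment in the asymptotic worst case. The natural law loses no more, so improving on it by this measure requires more information about the past. For laws that also know $f_1,\dots,f_{d-1}$, we have found the least loss exactly when $d$ is large, and the least loss against memoryless sources to within $o(1/d)$. We have not determined $U_d$ for small $d\ge2$, the depth from which Theorem 2 holds, or the exact value of any $V_d$.

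# A Other Flattening Constants

Two of our restrictions cannot be removed. Both examples use the law $p_d$ of Section 3 with $\lambda<1$.

**Against memoryless sources, $V_1\le9/5<2=V(p_C)$.** Take a complete dominated string. A source that puts mass $1/2$ on one symbol and spreads the rest arbitrarily thinly shows that $\hat p(x)\ge2^{-n}$. By (2) and (3), $p_C(x)=4^{-n+o(n)}$. Since $V\le U$, it follows that $V(p_C)=2$.

Now take $d=1$ and $\lambda=1/2$. Then $A(z)=2((1-z)^{-1/2}-1)$, so $A(5/9)=1$. Also $w_j\ge1/\sqrt j$, because $(j+\frac12)^2\ge j(j+1)$.

A Poisson variable satisfies $\Pr(N=j\mid N\ge1)\le1/\sqrt j$. This is trivial for $j=1$. For $j\ge2$, the conditional probability increases on $\theta\le1$, and is at most $1/((1-e^{-1})\sqrt{2\pi j})$ on $\theta\ge1$.

So the function $\psi(0)=1$, $\psi(j)=f_j/(qw_j)$ has $\mathbb E\psi(N)\le1$. The argument for (22) gives $\hat p/u\le e^{o(n)}D(x)\prod_iw_{n_i}$. Multiplying by (5) at $z=5/9$ gives $V_1\le9/5$.

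**At depth two, $U_2<\beta_2=(1+\sqrt5)/2$.** Take $d=2$, $\lambda=1-\epsilon$ and $z=1/\beta_2$, with $h$ and $\varphi$ as in Section 4.2. Then $\ln(1/w_j)=\epsilon h(j-2)+O(\epsilon^2)$ uniformly in $j$, and

$$A(z)=1-\epsilon\varphi(z)+O(\epsilon^2),\qquad \varphi(z)>\frac z3+\frac{z^2}4+\frac{z^3}5>0.348.$$

For small $\zeta>0$, call a string *extreme* if $Q\ge1$ and $\binom{m+Q-1}{Q-1}/D(x)\ge\beta_2^ne^{-\zeta n}$. Since $w_j\le1$, inequality (5) bounds $\ln(u/p_2)$ on all other strings by $n(\ln\beta_2-\zeta+O(\epsilon))+O(\ln n)$.

On long extreme strings, Stirling's formula forces $(2Q+m)/n$ toward $1$ and $m/Q$ toward $\mu(z)=\beta_2<2$ as $\zeta\to0$. Also $\ln D\le\zeta n$, which forces all but a vanishing fraction of the frequent symbols to share one excess. That excess must be $0$ or $1$, where $h\le1/3$. By concavity, the exceptions add only a vanishing multiple of $Q$ to $\sum h(n_i-2)$.

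Fix $\zeta$ so small that this sum is below $0.34Q$ and $Q\ge n/4$ on all long extreme strings. On those strings, (5) gives

$$\ln\frac{u(x)}{p_2(x)}\le n\big(\ln\beta_2-0.002\,\epsilon+O(\epsilon^2)\big)+O(\ln n).$$

For small enough $\epsilon>0$, both rates are strictly below $\ln\beta_2$.

# References

[1] E. S. Ristad. A natural law of succession. arXiv:cmp-lg/9508012, 1995.

[2] A. Orlitsky, N. P. Santhanam and J. Zhang. Always Good Turing: asymptotically optimal probability estimation. *Science* 302, 2003.

[3] A. Orlitsky, N. P. Santhanam and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inform. Theory* 50, 2004.

[4] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and A. T. Suresh. Tight bounds for universal compression of large alphabets. *Proc. ISIT*, 2013.

[5] N. P. Santhanam, A. D. Sarwate and J. O. Woo. Redundancy of exchangeable estimators. arXiv:1407.5383, 2014.

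[6] M. Hutter. Sparse adaptive Dirichlet-multinomial-like processes. arXiv:1305.3671, 2013.

[7] A. Gnedin and J. Pitman. Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* 138, 2006.

[8] A. Gnedin. A species sampling model with finitely many types. arXiv:0910.1988, 2009.

[9] S. L. Zabell. W. E. Johnson's "sufficientness" postulate. *Ann. Statist.* 10, 1982.

[10] S. M. Katz. Estimation of probabilities from sparse data for the language model component of a speech recognizer. *IEEE Trans. Acoust. Speech Signal Process.* 35, 1987.

[11] S. F. Chen and J. Goodman. An empirical study of smoothing techniques for language modeling. *Computer Speech and Language* 13, 1999.

[12] M. Feder, Y. Fogel, R. Urbanke and I. Shoshani. A layered simplex architecture for large alphabets. arXiv:2608.19908, 2026.
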